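# Filtering and Smoothing for Exponential-Trawl Processes: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shephard and Yang gave an exact forward filter and backward smoother for continuously observed exponential-trawl processes, with heuristic proofs. This note gives a short, complete proof of both results under the original assumption that the Lévy measure is a finite measure on the non-zero integers. Multiplying the lifetime densities of the underlying Poisson events gives the conditional law of the whole hidden path, and each updating rule is a partial sum of that formula. No Markov chain theory, differential equations or martingale theory are needed. The same formula yields the conditional intensities and the observed-data and complete-data likelihoods.

## 1 Introduction

Integer-valued trawl processes are stationary processes built by moving a set across a Poisson random measure and adding up the sizes of the points that it covers. They were developed in [2] and [3], and the latter paper also connects them with infinite-server queues. Composite likelihood methods are studied in [5]. For a continuously observed process with an exponential trawl, Shephard and Yang [16] base full likelihood inference on a forward filter and a backward smoother. These are their Theorems 2 and 3, the central results of their paper.

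The proofs in [16] are labelled heuristic. They take the transition rates from queueing theory and apply Bayes' formula to infinitesimal events, separately for each update. The smoother needs a further conditional independence argument with Radon–Nikodym derivatives.

The general theory of partially observed Markov chains offers several other routes. These use Kolmogorov's equations [13, 14], limits of discrete-time recursions on a finite state space [7, 8], or the innovations method [6]. Rathinam and Yu [12] give an intuitive derivation for reaction networks. The shortest earlier argument that we know, and the closest to ours, is that of Mark and Ephraim [11], which follows Rydén [15]. It extracts a Markov renewal process by the strong Markov property, finds the transition density by solving a differential equation, and sets up forward and backward recursions. It is written for finite chains. To use it here, one must also identify the hidden process as a Markov chain and allow infinitely many states with unbounded rates.

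In this note, one count replaces all of the Markov chain theory. Every move of the hidden process is visible as a jump of the observed one. Moreover, the times spent in the trawl by the individual events add up to the area under the total count, whichever event leaves at each departure. The density of a hidden path is therefore a product of Poisson and exponential terms, multiplied by the number of ways to choose the departing events. Both theorems follow in a few lines, and no backward likelihood has to be evaluated.

The theorems belong to [16], and several ingredients are classical. The product has the form of the path density in [1], and weights of this form are used for simulation in [12]. Splitting a product into past and future factors is the forward–backward idea of [4], and the ratio form of the smoother appears in discrete time in [9]. Our contribution is the direct and rigorous route from the Poisson random measure to the recursions. It is specific to this model and does not treat the unobserved transitions that the general theory allows.

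Section 2 defines the process and states the product formula. Section 3 gives the filter and the smoother. Section 4 draws the consequences for likelihood inference, and Section 5 concludes. The proofs are in the Appendix, where A.1–A.3 prove the two main theorems.

## 2 Exponential-Trawl Processes and Their Hidden Paths

This Section describes the model in terms of independent lifetimes and attaches a weight to each possible hidden path.

### 2.1 Definition

Fix $\phi>0$ and a measure $\nu$ on $\mathbb Z\setminus\{0\}$ with $\|\nu\|\triangleq\sum_y\nu(y)<\infty$. Sums over $y$ always run over $\mathbb Z\setminus\{0\}$. Let $N$ be a Poisson random measure of points $(y,x,b)$, with size $y$, height $x\in[0,1]$ and time $b\in\mathbb R$, whose intensity is $\nu(\mathrm dy)\,\mathrm dx\,\mathrm db$. For $t\ge0$ put

$$
A_t\triangleq\{(x,b):b\le t,\ 0\le x<e^{\phi(b-t)}\},\qquad
C_t^{(y)}\triangleq N(\{y\}\times A_t),\qquad
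Y_t\triangleq\sum_y yC_t^{(y)}. \tag{1}
$$

The exponential-trawl process $Y$ is observed, and $\mathcal F_t\triangleq\sigma(Y_u:0\le u\le t)$. The vector $\mathbf C_t\triangleq(C_t^{(y)})_y$ is hidden.

Let $S$ be the countable set of non-negative integer vectors $\mathbf j=(j_y)_y$ such that $\|\mathbf j\|_1\triangleq\sum_yj_y<\infty$ and $j_y=0$ whenever $\nu(y)=0$. We write $\mathbf 1^{(y)}$ for the $y$-th unit vector.

### 2.2 Arrivals and Lifetimes

We use two standard facts about Poisson random measures [10, Theorems 5.1 and 5.6]. The *mapping theorem* says that a measurable image of one is Poisson with the image intensity. The *marking theorem* says that attaching independent marks of law $\kappa$ to the points of one with intensity $\mu$ gives one with intensity $\mu\otimes\kappa$.

A point $(y,x,b)$ is counted in (1) exactly when $b\le t<d\triangleq b-\phi^{-1}\log x$. Call it an *event* if $d>0$. Its entry time is $b^+\triangleq\max(b,0)$ and its *lifetime* is $\ell\triangleq d-b^+$.

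For $b>0$, the uniform height makes $\ell$ exponential with rate $\phi$. The mean number of size $y$ events with $b\le0$ and $\ell>u$ is
$$
\nu(y)\int_{-\infty}^0e^{\phi(b-u)}\,\mathrm db=\nu(y)\phi^{-1}e^{-\phi u}.
$$
Hence the triples $(y,b^+,\ell)$ form a Poisson random measure with intensity

$$
\nu\otimes\big(\phi^{-1}\delta_0+\mathrm{Leb}_{(0,\infty)}\big)\otimes\mathrm{Exp}(\phi). \tag{2}
$$

By the marking theorem, we may construct the process from three independent ingredients:

1. the initial counts $\mathbf C_0$, with law $\pi(\mathbf j)\triangleq e^{-\|\nu\|/\phi}\prod_y(\nu(y)/\phi)^{j_y}/j_y!$ on $S$;
2. Poisson arrivals on $(0,\infty)$, with rate $\nu(y)$ for size $y$;
3. independent $\mathrm{Exp}(\phi)$ lifetimes, one for each event.

Almost surely, each bounded interval contains finitely many arrivals and departures, and no two are simultaneous. Since sizes are non-zero, *$\mathbf C$ jumps exactly when $Y$ does*.

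### 2.3 The Weight of a Hidden Path

A jump of size $y$ in $Y$ is either the arrival of a size $y$ event or the departure of a size $-y$ event. Accordingly, for $\mathbf i,\mathbf j\in S$ define

$$
r_y(\mathbf i,\mathbf j)\triangleq\nu(y)1_{\{\mathbf j=\mathbf i+\mathbf 1^{(y)}\}}+\phi\, i_{-y}1_{\{\mathbf j=\mathbf i-\mathbf 1^{(-y)}\}},\qquad
q(\mathbf i)\triangleq\sum_{y,\mathbf j}r_y(\mathbf i,\mathbf j)=\|\nu\|+\phi\|\mathbf i\|_1. \tag{3}
$$

The *record* on $[0,s]$ consists of the initial value $y_0$ of $Y$, its number of jumps $n$, their times $0<t_1<\dots<t_n\le s$ and their sizes $y_1,\dots,y_n$. It generates $\mathcal F_s$.

A *candidate* is any sequence $\mathbf c=(\mathbf c_0,\dots,\mathbf c_n)\in S^{n+1}$. We identify it with the right-continuous step path $\mathbf c(\cdot)$ that starts at $\mathbf c_0$ and moves to $\mathbf c_k$ at time $t_k$. Its weight is

$$
W_s(\mathbf c)\triangleq 1_{\{\sum_y y c_0^{(y)}=y_0\}}\,\pi(\mathbf c_0)\,
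\exp\Big(-\int_0^sq(\mathbf c(u))\,\mathrm du\Big)\prod_{k=1}^n r_{y_k}(\mathbf c_{k-1},\mathbf c_k), \tag{4}
$$

and the total weight is $Z_s\triangleq\sum_{\mathbf c}W_s(\mathbf c)$.

**Lemma 1.** *For each $s\ge0$, $W_s$ is the joint density of the record and the successive states of $\mathbf C$ on $[0,s]$, with respect to Lebesgue measure in the times and counting measure in the other variables. Hence the record has density $Z_s$, and the hidden path has conditional law $W_s/Z_s$ given $\mathcal F_s$.*

*Almost surely, for all $s$, we have $0<Z_s<\infty$, and $\|\mathbf c(s)\|_1$ has finite moments of every order under this law.*

**Example 1.** Take the Skellam case $\nu=\nu^+\delta_1+\nu^-\delta_{-1}$ with $\nu^\pm>0$. Suppose that $Y_0=0$ and that the only jump on $[0,s]$ is $+1$ at time $\tau$. Initially there are $m$ events of each sign, for some unknown $m$. Apart from the common factor $\pi(m,m)e^{-(\|\nu\|+2m\phi)s}$, an arrival at $\tau$ has weight $\nu^+e^{-\phi(s-\tau)}$ and a departure has weight $\phi m e^{\phi(s-\tau)}$. For a given $m\ge1$, a long quiet period after the jump thus favours the departure.

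## 3 The Exact Filter and Smoother

This Section states Theorems 2 and 3 of [16], for every $\phi>0$ and every finite $\nu$. Their formulas are evaluated at random times, so we first fix versions of the conditional probabilities. By Lemma 1, for $0\le t\le s$,

$$
p_{t,s}(\mathbf j)\triangleq\frac1{Z_s}\sum_{\mathbf c:\ \mathbf c(t)=\mathbf j}W_s(\mathbf c) \tag{5}
$$

is a version of $\mathbb P(\mathbf C_t=\mathbf j\mid\mathcal F_s)$. Define $p_{t-,s}$ in the same way using $\mathbf c(t-)$, and let $p_{t-,t-}\triangleq\lim_{s\uparrow t}p_{s,s}$. A fixed $t$ is almost surely not a jump time, so this limit is a version of $\mathbb P(\mathbf C_{t-}=\cdot\mid\mathcal F_{t-})$. Put

$$
\lambda^{(y)}_{t-}\triangleq\nu(y)+\phi\sum_{\mathbf j}j_{-y}\,p_{t-,t-}(\mathbf j). \tag{6}
$$

Proposition 1 confirms that (6) is the conditional intensity as defined in [16].

Mass functions are zero outside $S$, and a ratio with zero denominator is read as zero. The recursions below hold almost surely, simultaneously for all the times concerned.

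### 3.1 Filtering

The filter starts from $p_{0,0}$, which by (5) is $\pi$ conditioned on $\sum_y yj_y=Y_0$.

**Theorem 1 (Forward Filtering).**

1. **[Inactivity]** *If $0\le\tau<t$ and $Y$ has no jump in $(\tau,t)$, then*
$$
p_{t-,t-}(\mathbf j)=\frac{e^{-\phi\|\mathbf j\|_1(t-\tau)}\,p_{\tau,\tau}(\mathbf j)}{\sum_{\mathbf k}e^{-\phi\|\mathbf k\|_1(t-\tau)}\,p_{\tau,\tau}(\mathbf k)}. \tag{7}
$$

2. **[Jump]** *If $Y$ jumps by $y$ at time $\tau$, then $\lambda^{(y)}_{\tau-}>0$ and*
$$
p_{\tau,\tau}(\mathbf j)=\frac{\nu(y)\,p_{\tau-,\tau-}(\mathbf j-\mathbf 1^{(y)})+\phi\,(j_{-y}+1)\,p_{\tau-,\tau-}(\mathbf j+\mathbf 1^{(-y)})}{\lambda^{(y)}_{\tau-}}. \tag{8}
$$

**Remark 1.** When $\tau$ is the $k$-th jump time, $p_{\tau,\tau}$ is indeed the conditional law of $\mathbf C_\tau$ given $\mathcal F_\tau$. It is a function of the record up to $\tau$. Take $B\in\mathcal F_\tau$ with $B\subseteq\{\tau<\infty\}$, and let $\tau_m\triangleq2^{-m}\lceil2^m\tau\rceil$. Since $B\cap\{\tau_m=s\}\in\mathcal F_s$, summing over the possible values $s$ gives
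$$
\mathbb P(B\cap\{\mathbf C_{\tau_m}=\mathbf j\})=\mathbb E\big(1_B\,p_{\tau_m,\tau_m}(\mathbf j)\big).
$$
Both $\mathbf C_s$ and $p_{s,s}(\mathbf j)$ are right-continuous in $s$ (see A.2), so bounded convergence gives the same identity at $\tau$.

### 3.2 Smoothing

Now fix a horizon $T>0$. The smoother runs backward from $p_{T,T}$.

**Theorem 2 (Backward Smoothing).**

1. **[Inactivity]** *If $0\le t<\tau\le T$ and $Y$ has no jump in $(t,\tau)$, then $p_{t,T}=p_{\tau-,T}$.*

2. **[Jump]** *If $Y$ jumps by $y$ at time $\tau\le T$, then*
$$
\mathbb P(\mathbf C_{\tau-}=\mathbf i,\ \mathbf C_\tau=\mathbf j\mid\mathcal F_T)
=\frac{p_{\tau-,\tau-}(\mathbf i)\,r_y(\mathbf i,\mathbf j)}{\lambda^{(y)}_{\tau-}}\,\frac{p_{\tau,T}(\mathbf j)}{p_{\tau,\tau}(\mathbf j)}, \tag{9}
$$
*and consequently*
$$
p_{\tau-,T}(\mathbf i)=\frac{p_{\tau-,\tau-}(\mathbf i)}{\lambda^{(y)}_{\tau-}}
\left(\nu(y)\frac{p_{\tau,T}(\mathbf i+\mathbf 1^{(y)})}{p_{\tau,\tau}(\mathbf i+\mathbf 1^{(y)})}
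+\phi\, i_{-y}\frac{p_{\tau,T}(\mathbf i-\mathbf 1^{(-y)})}{p_{\tau,\tau}(\mathbf i-\mathbf 1^{(-y)})}\right). \tag{10}
$$

By (9), the two terms of (10), summed over $\mathbf i$, are the smoothed probabilities of a size $y$ arrival and of a size $-y$ departure at $\tau$. These are the weights used by the EM algorithm of [16].

## 4 Consequences for Likelihood Inference

This Section recovers the likelihood results for the exponential trawl from the same weights. None of them is used to prove Theorems 1 and 2.

### 4.1 Conditional Intensities and the Observed-Data Likelihood

**Proposition 1.** *For each $t>0$ and $y\ne0$, with the conditional probabilities given by the densities of Lemma 1, almost surely*
$$
\lim_{h\downarrow0}h^{-1}\,\mathbb P(Y_t-Y_{t-h}=y\mid\mathcal F_{t-h})=\lambda_{t-}^{(y)}.
$$

**Corollary 1.** *For the record on $[0,T]$, put $t_0\triangleq0$ and $t_{n+1}\triangleq T$. Its log-likelihood is*
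$$
\log Z_T=\log\mathbb P(Y_0=y_0)+\sum_{k=1}^n\log\lambda^{(y_k)}_{t_k-}-\|\nu\|T
+\sum_{k=0}^n\log\sum_{\mathbf j}e^{-\phi\|\mathbf j\|_1(t_{k+1}-t_k)}p_{t_k,t_k}(\mathbf j). \tag{11}
$$
*The last two terms together equal $-\int_0^T\sum_y\lambda^{(y)}_{t-}\,\mathrm dt$.*

The integrated total intensity, which is approximated on a time grid in [16, Section 4.1], can therefore be read from the filter at time zero and the jump times. For finite chains, the analogous use of normalising constants appears in [11, Section 2.2].

### 4.2 The Complete-Data Likelihood

Let $N_T^{(y),\mathrm A}$ count the size $y$ arrivals in $(0,T]$. Let $N_T^{\mathrm A}$ and $N_T^{\mathrm D}$ count all arrivals and all departures there, so that $n=N_T^{\mathrm A}+N_T^{\mathrm D}$. Put
$$
D_t\triangleq\|\mathbf C_t\|_1,\qquad a_y\triangleq N_T^{(y),\mathrm A}+C_0^{(y)},\qquad I\triangleq\int_0^TD_t\,\mathrm dt,\qquad \Xi\triangleq N_T^{\mathrm D}-D_0-I/T.
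$$
The next result is Theorem 4 of [16].

**Corollary 2.** *Up to a term free of the parameters, and with $0\log0=0$, the complete-data log-likelihood is*
$$
\sum_y\big(a_y\log\nu(y)-\nu(y)(T+\phi^{-1})\big)+(N_T^{\mathrm D}-D_0)\log\phi-\phi I. \tag{12}
$$
*If $n\ge1$ and $I>0$, its unique maximiser is*
$$
\hat\phi=\frac{\Xi+\sqrt{\Xi^2+4nI/T}}{2I},\qquad \hat\nu(y)=\frac{a_y}{T+\hat\phi^{-1}}. \tag{13}
$$
*If $\|\nu\|>0$, then almost surely $\hat\phi\to\phi$ and $\hat\nu(y)\to\nu(y)$ for every $y$ as $T\to\infty$.*

## 5 Conclusion

For the exponential trawl, the filter and the smoother are marginals of the single weight (4). Inactivity extends its exponential factor, a jump appends a factor $r_y$, and later observations multiply it by a function of the current state.

The exponential shape matters because it gives every choice of departing events the same density. For other trawls these densities depend on the ages of the events, so the count in A.1 does not apply as it stands.

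## Appendix: Proofs and Derivations

### A.1 Proof of Lemma 1

Fix $n$, the values $y_0,\dots,y_n$ and a candidate $\mathbf c$. If the indicator or a factor $r_{y_k}$ in (4) vanishes, this outcome has probability zero. Otherwise $\mathbf c$ determines which jumps are arrivals and which are departures.

Number the events before drawing their lifetimes, the initial ones in order of size and the others in order of arrival. An *assignment* names the event that leaves at each departure, from among those of the required size then present. For a fixed assignment, the density in $(t_1,\dots,t_n)$ is the product of the contributions of the three ingredients in Section 2.2.

1. The initial counts contribute $\pi(\mathbf c_0)$.
2. The arrivals in $(0,s]$ contribute $e^{-\|\nu\|s}$, and a factor $\nu(y_k)$ for each arrival.
3. An event that spends time $v$ in the trawl during $[0,s]$ contributes the exit density $\phi e^{-\phi v}$ if it leaves, and the survival probability $e^{-\phi v}$ if it stays.

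The times $v$ add up to $\int_0^s\|\mathbf c(u)\|_1\,\mathrm du$. Every assignment therefore has the same density,
$$
\pi(\mathbf c_0)\exp\Big(-\int_0^sq(\mathbf c(u))\,\mathrm du\Big)\prod_{k\text{ an arrival}}\nu(y_k)\prod_{k\text{ a departure}}\phi .
$$
At a departure $k$ there are $c_{k-1}^{(-y_k)}$ events to choose from, whatever the earlier choices were. Distinct assignments are disjoint outcomes, so adding their densities gives (4). Summing over $\mathbf c$ gives the marginal density $Z_s$, and dividing by it gives the conditional law.

Almost surely the true path has positive weight for every $s$, so $Z_s>0$. A candidate of positive weight has $\|\mathbf c_k\|_1\le\|\mathbf c_0\|_1+n$ for all $k$. Drop the exponential in (4) and sum over $\mathbf c_n,\dots,\mathbf c_1$ in turn, using (3). For every integer $m\ge0$ this gives
$$
\sum_{\mathbf c}\|\mathbf c_n\|_1^m\,W_s(\mathbf c)\le\sum_{\mathbf j}\pi(\mathbf j)\,(\|\mathbf j\|_1+n)^m\,(q(\mathbf j)+n\phi)^n.
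$$
The right side is finite because $\|\mathbf j\|_1$ is Poisson with mean $\|\nu\|/\phi$ under $\pi$. ∎

### A.2 Proof of Theorem 1

Let $\alpha_s(\mathbf j)\triangleq Z_s\,p_{s,s}(\mathbf j)$ be the total weight of the candidates on $[0,s]$ that end at $\mathbf j$.

*Inactivity.* If there is no jump in $(\tau,s]$, only the integral in (4) changes between times $\tau$ and $s$. Hence
$$
\alpha_s(\mathbf j)=e^{-q(\mathbf j)(s-\tau)}\alpha_\tau(\mathbf j). \tag{14}
$$
The right side is continuous in $s$, and so is its sum over $\mathbf j$, by dominated convergence. Normalise, cancel $e^{-\|\nu\|(s-\tau)}$ and let $s\uparrow t$ to get (7).

*Jump.* A jump of size $y$ at $\tau$ appends one state to each candidate and one factor $r_y$ to its weight. Hence
$$
\alpha_\tau(\mathbf j)=\sum_{\mathbf i}\alpha_{\tau-}(\mathbf i)\,r_y(\mathbf i,\mathbf j),\qquad Z_\tau=Z_{\tau-}\,\lambda_{\tau-}^{(y)}, \tag{15}
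$$
where the second identity is the first summed over $\mathbf j$. Since $Z_\tau>0$, we have $\lambda^{(y)}_{\tau-}>0$. Dividing the first identity by the second gives (8). ∎

### A.3 Proof of Theorem 2

*Inactivity.* Every candidate has $\mathbf c(t)=\mathbf c(\tau-)$, so the sums defining $p_{t,T}$ and $p_{\tau-,T}$ coincide.

*Jump.* Let $\tau=t_k$. By (4), $W_T(\mathbf c)/Z_T$ is $W_\tau(\mathbf c_0,\dots,\mathbf c_k)$ times a factor that involves only $\mathbf c_k,\dots,\mathbf c_n$. Sum that factor over $\mathbf c_{k+1},\dots,\mathbf c_n$ and call the result $\beta(\mathbf c_k)$. This sum has at most $2^{n-k}$ non-zero terms. Lemma 1 now gives
$$
\mathbb P(\mathbf C_{\tau-}=\mathbf i,\ \mathbf C_\tau=\mathbf j\mid\mathcal F_T)=\alpha_{\tau-}(\mathbf i)\,r_y(\mathbf i,\mathbf j)\,\beta(\mathbf j). \tag{16}
$$
Summing over $\mathbf i$ and using (15), we obtain
$$
p_{\tau,T}(\mathbf j)=\alpha_\tau(\mathbf j)\,\beta(\mathbf j)=Z_{\tau-}\,\lambda^{(y)}_{\tau-}\,p_{\tau,\tau}(\mathbf j)\,\beta(\mathbf j).
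$$
If $p_{\tau,\tau}(\mathbf j)>0$, eliminating $\beta(\mathbf j)$ from (16) gives (9). Otherwise $p_{\tau,T}(\mathbf j)=0$, and both sides of (9) vanish. Summing (9) over $\mathbf j$ gives (10). ∎

### A.4 Proof of Proposition 1

Split the density $W_t$ at time $t-h$. By Lemma 1, the later factor is the time-shifted density of a path on $[0,h]$ given its initial state. Thus
$$
\mathbb P(Y_t-Y_{t-h}=y\mid\mathcal F_{t-h})=\sum_{\mathbf i}p_{t-h,t-h}(\mathbf i)\,g_h(\mathbf i),\qquad
g_h(\mathbf i)\triangleq\mathbb P(Y_h-Y_0=y\mid\mathbf C_0=\mathbf i).
$$

Condition on $\mathbf C_0=\mathbf i$, and write $q=q(\mathbf i)$ and $\rho_z\triangleq\nu(z)+\phi i_{-z}$, so that $\sum_z\rho_z=q$. By (4), the probability of no jump in $(0,h]$ is $e^{-qh}\ge1-qh$. The probability of exactly one jump, of size $z$, is
$$
\sum_{\mathbf j}r_z(\mathbf i,\mathbf j)\int_0^he^{-qu-q(\mathbf j)(h-u)}\,\mathrm du .
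$$
This lies between $h\rho_z(1-h(q+\phi))$ and $h\rho_z$, because $q(\mathbf j)\le q+\phi$ in every non-zero term. By subtraction from one, two or more jumps have probability at most $h^2q(q+\phi)$. Therefore
$$
|h^{-1}g_h(\mathbf i)-\rho_y|\le h\,q(q+\phi).
$$

Let $\tau$ be the last jump time strictly before $t$, or $0$ if there is none. By (14), for $h<t-\tau$ the function $p_{t-h,t-h}$ is bounded by a multiple of $p_{\tau,\tau}$ that does not depend on $h$. Under $p_{\tau,\tau}$, the norm $\|\mathbf i\|_1$ has a finite second moment by Lemma 1. Dominated convergence now gives the limit (6). ∎

### A.5 Proof of Corollary 1

We have $Z_0=\mathbb P(Y_0=y_0)$. Each jump multiplies $Z$ by $\lambda_{t_k-}^{(y_k)}$, by (15). Inactivity from $t_k$ to $s$ multiplies it by
$$
\sum_{\mathbf j}e^{-q(\mathbf j)(s-t_k)}p_{t_k,t_k}(\mathbf j),
$$
by (14). Taking logarithms gives (11).

The moment bound in Lemma 1 allows the last sum to be differentiated term by term. Its logarithmic derivative is $-\sum_{\mathbf j}q(\mathbf j)p_{s-,s-}(\mathbf j)=-\sum_y\lambda_{s-}^{(y)}$. Integrating over each period of inactivity proves the second claim. ∎

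### A.6 Proof of Corollary 2

Expression (12) is $\log W_T$ at the true path, with the parameter-free terms removed. For fixed $\phi$, it is uniquely maximised by $\nu(y)=a_y/(T+\phi^{-1})$. Substituting this leaves, up to a constant,
$$
n\log\phi-(N_T^{\mathrm A}+D_0)\log(1+\phi T)-\phi I .
$$
The derivative is $(n+T\Xi\phi-TI\phi^2)/(\phi(1+\phi T))$. It changes sign exactly once on $(0,\infty)$, from positive to negative, at $\hat\phi$. This proves (13).

For consistency, the strong law of large numbers gives $a_y/T\to\nu(y)$ and $N_T^{\mathrm A}/T\to\|\nu\|$. The quantities $N_T^{\mathrm D}$ and $I$ are bounded above by, respectively, the number and the total lifetime of the events that enter by time $T$. For any positive integer $K$, they are bounded below by the number and the total lifetime of the arrivals in $(0,T-K]$ whose lifetime is at most $K$.

Apply the strong law to these bounds and let $K\to\infty$. Almost surely,
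$$
N_T^{\mathrm D}/T\to\|\nu\|,\qquad I/T\to\|\nu\|/\phi .
$$
In particular $n\ge1$ and $I>0$ for all large $T$, while $\Xi/T\to\|\nu\|$ and $nI/T^3\to0$. Dividing the numerators and denominators in (13) by $T$ gives $\hat\phi\to\phi$ and $\hat\nu(y)\to\nu(y)$. ∎
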